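# Infinitely many boundary parameters in a solvable critical 1D system with long-range hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary multifractal spectrum is determined rigorously, for all moments and all couplings, in a critical chain with $1/r$ hopping. The chain is a Calogero–Moser ensemble on a half-line, with Gibbs-distributed sites, taken at the band center. Its boundary is specified by a hopping parameter $\theta\in[1,2]$ and by a function $V$ that deforms the disorder distribution. The exponents refer to a coarse-grained boundary intensity, measured relative to the intensity in the interior, and follow from one nonlinear integral equation. At fixed bulk coupling, any finite number of them can be varied independently near $V=0$, apart from the identities $\Delta^{\rm s}_0=0$ and $\Delta^{\rm s}_q=\Delta^{\rm s}_{1-q}$. The hopping amplitudes are correlated, and the results do not cover matrices with independent Gaussian entries.

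## I. Introduction

At an Anderson transition, the moments of the wave function intensity in a $d$-dimensional sample of size $L$ scale with a continuum of anomalous exponents [1],

$$\big\langle (L^d|\psi|^2)^q\big\rangle\sim L^{-\Delta_q}.\tag{1}$$

A boundary has its own set of exponents $\Delta_q^{\rm s}$ [2]. Exact information about them is scarce. The main example is a discrete family of exponents at the spin quantum Hall transition [3].

Mildenberger *et al.* [4] studied power-law random banded matrices (PRBM) on a half-line. At large distances their independent Gaussian entries have variance

$$J_{jk}\simeq \frac{b^2}{(j-k)^2}+\frac{p\,b^2}{(j+k)^2}.\tag{2}$$

They found that the bulk coupling $b$ does not fix $\Delta_q^{\rm s}$, which also depends on the reflection parameter $p$. For $b\gg1$ they obtained a parabolic spectrum. For $b\ll1$ and $q>1/2$ they obtained

$$\tau_q^{\rm s}\equiv q-1+\Delta_q^{\rm s}\propto b\sqrt{1+p}\;T(q),\qquad T(q)=\frac{2\,\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q-1)}.\tag{3}$$

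The range $q<1/2$ was reached through the $\sigma$-model symmetry $\Delta_q=\Delta_{1-q}$ [5], and intermediate couplings were treated numerically.

This leaves two questions. Can a boundary spectrum of this kind be found between the two limits? And how many parameters can it contain once the bulk is fixed?

We answer both in a related ensemble, whose squared hopping amplitudes include the profiles (2) with $p=0$ and $p=-1$. The whole boundary spectrum is obtained at every coupling, and the number of independent boundary parameters is infinite.

The ensemble is a half-line version of the critical Lax-matrix ensembles of Bogomolny, Giraud, and Schmit [6]. Their bulk exponents were studied perturbatively and numerically in Ref. [7]. As in Ref. [6], we use the action-angle map of Ruijsenaars [8,9]. Our integral equation is of the thermodynamic Bethe ansatz type derived for the Calogero fluid by Spohn [10]. The new ingredients are the identification of the boundary intensity with an angle variable and a proof that the equation governs its moments.

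Section II defines the model and states the results. Section III derives the spectrum. Section IV treats the limits $b\gg1$ and $b\ll1$ and counts the boundary parameters. Section V concludes.

## II. Model

Consider $N$ sites at positions $r_j>0$, with Hamiltonian

$$H_{jj}=\epsilon_j,\qquad H_{jk}=ib\,\theta\,\frac{(r_jr_k)^{(\theta-1)/2}}{r_j^\theta-r_k^\theta}\quad(j\ne k),\tag{4}$$

where $b>0$ and $1\le\theta\le2$. The quantity $|H_{jk}|^2$ has the form (2), with $p=0$ for $\theta=1$ and $p=-1$ for $\theta=2$.

Put $R=\operatorname{diag}(r_j)$ and $Z=R^{1/2}HR^{1/2}/(b\theta)$. Let $V$ be a real continuous function of compact support. The number of sites, their positions, and their energies are random, with weight

$$\frac1{N!}\exp\Big[-\frac12\sum_{j,k}\frac{r_k}{r_j}|H_{jk}|^2-\sum_j\Big(\frac1{r_j^{2}}+\frac{r_j^\theta}{L^\theta}\Big)-\operatorname{Tr}V(Z)\Big]\prod_j\frac{dr_j\,d\epsilon_j}{\sqrt{2\pi}}.\tag{5}$$

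For $V=0$ the $\epsilon_j$ are independent standard Gaussians. The sites form a repulsive gas, independent of the $\epsilon_j$ and confined to $1\lesssim r\lesssim L$.

We regard $\theta$ and $V$ as boundary data for the following reasons.

- For $|r_j-r_k|\ll r_j$, the hopping reduces to $ib/(r_j-r_k)$ and the pair potential to $b^2/(r_j-r_k)^2$, whatever the value of $\theta$. The parameter $p$ drops out of Eq. (2) in the same way.
- The term $\operatorname{Tr}V(Z)$ is invariant under dilations about the boundary, $r\to sr$, $\epsilon\to\epsilon/s$. The relative entropy of (5) with respect to the case $V=0$ is only $O(\ln L)$ (Sec. III C).

To see what the entropy bound means locally, cut $[0,L]$ into equal segments of length $o(L/\ln L)$. Consider the law of a segment given the chain to its left. By the chain rule and Pinsker's inequality, $V$ changes this law by $o(1)$ in mean total variation for all but a vanishing fraction of the segments. "The same bulk" is meant in this local sense. Bulk exponents are not studied here.

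For a normalized eigenfunction, define the intensities at the boundary and in the interior,

$$I_{\rm s}=\sum_j r_j^{-1-\theta}|\psi_j|^2,\qquad I_{\rm b}=L^{-\theta}\sum_j r_j^{\theta-1}|\psi_j|^2 .$$

The weight in $I_{\rm s}$ is the profile of the squared hopping amplitude from a site next to the origin. We set

$$M_q=\Big\langle\sum_\alpha\delta(E_\alpha)\,I_{\rm s}^{\,q}I_{\rm b}^{\,1-q}\Big\rangle,\qquad \Delta_q^{\rm s}=-\lim_{L\to\infty}\frac{\ln (M_q/M_0)}{\ln L}.\tag{6}$$

Here $\delta(E_\alpha)$ is the usual delta measure on the hypersurface $\det H=0$. For $\theta=1$ one has $I_{\rm b}=1/L$, and Eq. (6) is the standard definition (1). For $\theta>1$, the normalization in Eq. (6) gives less weight to the region near the boundary.

Finally, let

$$K(\zeta)=\ln(1+\zeta^{-2}),\qquad \gamma e^{\gamma}=\sqrt{2\pi}\,b .$$

**Theorem 1.** *Let $b$, $\theta$, $V$ be as above. For each $\sigma<1/2$ the equation*

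$$n=z\,e^{-K*n},\qquad z=\frac{b}{\sqrt{2\pi}}\,e^{\sigma K-V},\tag{7}$$

*has a unique nonnegative solution $n_\sigma$ on the real line. The limit (6) exists for every real $q$, and*

$$\Delta_q^{\rm s}=\frac{\theta}{2\pi}\int\ln\frac{n_\sigma(\zeta)}{n_0(\zeta)}\,d\zeta,\qquad\sigma=\min(q,1-q).\tag{8}$$

*The value at $q=1/2$ is given by continuity.*

In particular, $\Delta^{\rm s}_q=\Delta^{\rm s}_{1-q}$. The factor $\theta$ is a one-dimensional analog of the conformal factor for corners in two dimensions [11].

**Theorem 2.** *Let $V=0$, $q\neq1/2$, and $\bar\Delta_q=\Delta_q^{\rm s}/\theta$. For every $b$,*

$$0\le(1+\gamma)\bar\Delta_q-q(1-q)\le\frac{\pi^2}{3}\bar\Delta_q^{\,2},\tag{9}$$

*with equality on the left only at $q=0,1$. For fixed $q>1/2$ and $b\to0$,*

$$q-1+\bar\Delta_q=\tfrac12\gamma\,T(q)+O(\gamma^2).\tag{10}$$

*For $q>1$, the left side of (10) is at most $\frac12\gamma T(q)$ at every $b$.*

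**Theorem 3.** *Fix $b$, $\theta$, and distinct nonzero numbers $q_1,\dots,q_k<1/2$. There are continuous compactly supported functions $V_1,\dots,V_k$ such that, for $V=\sum s_iV_i$, the map*

$$(s_1,\dots,s_k)\mapsto(\Delta^{\rm s}_{q_1},\dots,\Delta^{\rm s}_{q_k})$$

*is a local $C^1$ diffeomorphism at $s=0$.*

Below, $C$ and $c$ are positive constants independent of $L$. They may depend on $b,\theta,V,q$.

## III. Boundary multifractality: Exact solution

### A. Action-angle variables

The matrix $Z$ is the hyperbolic Calogero–Moser Lax matrix with coordinates $\theta\ln r_j$ and momenta $Z_{jj}$. Put $Y=R^{-\theta}$. We use the following theorem of Ruijsenaars [8]; see Theorems 1 and 2 of Ref. [9], with $\kappa=1/2$.

*The eigenvalues $\zeta_k$ of $Z$ are simple, and in a suitable orthonormal eigenbasis*

$$Y_{km}=\frac{\sqrt{y_ky_m}}{1-i(\zeta_k-\zeta_m)},\qquad y_k>0.\tag{11}$$

*Up to relabeling, this defines a bijection onto all configurations $(\zeta_k,y_k)$ with distinct $\zeta_k$ and positive $y_k$. It carries $\prod d(\theta\ln r_j)\,dZ_{jj}$ to $\prod d\zeta_k\,dy_k/y_k$.*

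We call the pairs $(\zeta_k,y_k)$ particles. Let $\ell=\theta\ln L$ and $w_k=e^{-\ell}(Y^{-1})_{kk}$. The Cauchy determinant formula gives

$$y_kw_k=e^{-t_k},\qquad t_k=\ell-\sum_{m\ne k}K(\zeta_k-\zeta_m).\tag{12}$$

In these variables, (5) assigns a factor $b/\sqrt{2\pi}$ to each particle. Its exponent is $-\mathcal E-\sum_k V(\zeta_k)$, where

$$\mathcal E=W+\sum_kw_k,\qquad W=\operatorname{Tr}\big[(1+\tfrac12b^2\theta^2Z^2)\,Y^{a}\big],\qquad a=2/\theta .$$

**Lemma 1.** *Let $W'$ be the value of $W$ after a particle $(\zeta,y)$ is deleted. Then $W$ is nondecreasing in $y$, and $W\ge W'$. For $y\le1$,*

$$W-W'\le C(1+\zeta^2)(1+\operatorname{Tr}Y)\,y^c .$$

*Proof.* For $a=1,2$ this is immediate from Eq. (11). For $1<a<2$ we use

$$Y^a=c_a\int_0^\infty\big[Y/s-1+s(Y+s)^{-1}\big]s^{a-1}ds .$$

List the given particle first. Write the rest of the first column of $Y$ as $\sqrt y\,h$, and the remaining block as $Y'$. Put $g=(Y'+s)^{-1}h$ and $\beta=1-h^\dagger g\in(0,1]$. Then

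$$(Y+s)^{-1}=0\oplus(Y'+s)^{-1}+\phi\phi^\dagger,\qquad \phi=\frac{(1,-\sqrt y\,g)}{\sqrt{s+\beta y}} .$$

Every diagonal entry of the integrand is therefore nondecreasing in $y$, and $y=0$ gives $W'$. This proves the first two claims.

For the last claim, note that $(Y^a)_{11}\le\|Y\|^{a-1}y$. Let $\phi'$ be $\phi$ with its first component set to zero. The other diagonal entries contribute

$$c_a\int_0^\infty s^a\,\phi'^\dagger(1+\tfrac12b^2\theta^2Z^2)\phi'\,ds$$

to $W-W'$. The vector $(Y+s)\phi$ is a multiple of the first basis vector, and $\phi^\dagger(Y+s)\phi=1$. Hence

$$\|\phi'\|\le\|Y\phi\|/s,\qquad \kappa\equiv\phi^\dagger Y\phi=1-s\|\phi\|^2\le \frac{y}{s+y}.$$

By Eq. (11), $[Z,Y]=i(vv^\dagger-Y)$ with $v_k=\sqrt{y_k}$. It follows that

$$(Y+s)(Z-\zeta)\phi=-i(vv^\dagger-Y)\phi .$$

The scalar product with $\phi$ gives $|v^\dagger\phi|^2=\kappa$. Since $\|v\|^2=\operatorname{Tr}Y$ and $\|Y\phi\|^2\le\kappa\operatorname{Tr}Y$,

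$$\|\phi'\|^2+\|(Z-\zeta)\phi'\|^2\le5\kappa s^{-2}\operatorname{Tr}Y .$$

The integral is thus at most $C(1+\zeta^2)\,y^{a-1}\operatorname{Tr}Y$. ∎

A zero mode of $H$ has the form $\psi=R^{1/2}\chi/\sqrt{\mathcal N}$, where $Z\chi=0$, $\|\chi\|=1$, and $\mathcal N=\chi^\dagger R\chi$. Give the corresponding particle the label $0$. Then

$$I_{\rm s}=y_0/\mathcal N,\qquad I_{\rm b}=w_0/\mathcal N .$$

On the hypersurface $\det H=0$, first-order perturbation theory gives $dE_\alpha=b\theta\,d\zeta_0/\mathcal N$. The factor $\mathcal N$ therefore cancels in Eq. (6):

$$M_q=\frac1{b\theta}\Big\langle\sum_k\delta(\zeta_k)\,y_k^{\,q}w_k^{1-q}\Big\rangle .\tag{13}$$

Fix $q\ne1/2$, and let $\mathbb P_q$ be the probability measure obtained by normalizing the integrand of (13). Set $\xi=w_0$ if $q<1/2$ and $\xi=y_0$ if $q>1/2$. Since $y_0^qw_0^{1-q}=\xi^{1-2\sigma}e^{-\sigma t_0}$,

$$d\mathbb P_q\propto\frac{e^{-\mathcal E}}{N!}\,\xi^{1-2\sigma}\frac{d\xi}{\xi}\prod_{k=1}^Nz(\zeta_k)\,d\zeta_k\frac{dy_k}{y_k}.\tag{14}$$

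Here $z$ is the function in Eq. (7), and $N$ now counts the particles other than $0$.

Insertions and deletions will always keep $\xi$ and the other pairs $(\zeta_k,y_k)$, $k\ge1$, fixed. A deletion increases every remaining $t_k$, so none of the $y_k,w_k$ increases. By Lemma 1, *a deletion never increases $\mathcal E$.*

### B. Maximum principle

Call $f$ admissible if $\sup_x\int_x^{x+1}|f|^{s}<\infty$ for some $s>1$. Then $K*f$ is bounded and uniformly continuous. The function $z$ is admissible because $\sigma<1/2$. The next lemma is an instance of the classical maximum principle for potential kernels [12].

**Lemma 2.** *Let $u=K*f-AK$, with $f$ admissible and $A\ge0$, and let $u_0\ge0$. If $u\le u_0$ almost everywhere on $\{f>0\}$, then $u\le u_0$ everywhere.*

*Proof.* The Fourier transform of $K$ is $\hat K(k)=2\pi(1-e^{-|k|})/|k|$. Hence $2\pi/\hat K=|k|/2+(k/2)\coth(k/2)$, and convolution with $K$ is inverted by

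$$\mathcal Au(\zeta)=\frac{u(\zeta)}{2\pi}+\int_0^\infty\big[2u(\zeta)-u(\zeta+x)-u(\zeta-x)\big]\Big[\frac1{4\pi^2x^2}+\frac1{4\sinh^2\pi x}\Big]dx .$$

Suppose $\sup u>u_0+2\varepsilon$. Convolve $u$ with a sufficiently narrow smooth bump, obtaining $\tilde u$ with $\sup\tilde u>u_0+\varepsilon$. The function $\max(u,u_0)$ is uniformly continuous. Thus, wherever $\tilde u>u_0+\varepsilon$, we have $u>u_0$ throughout the support of the bump. There $f\le0$, and so $\mathcal A\tilde u\le0$.

On the other hand, $\tilde u$ has bounded derivatives. Along a maximizing sequence, the formula for $\mathcal A$ gives $\liminf\mathcal A\tilde u\ge\sup\tilde u/2\pi>0$, a contradiction. ∎

**Lemma 3.** *Let $z\geq0$ be admissible, and suppose $0\le\rho\le z\max(t,0)$ with $t=1-K*\rho$. Then $t\ge\varepsilon_0\equiv\exp(-1-\sup K*z)$.*

*Proof.* Let $0<\varepsilon\le1$. The inequality $K*(\rho1_{t\ge\varepsilon})\le1-\varepsilon$ holds on $\{t\ge\varepsilon\}$, and hence everywhere by Lemma 2. Therefore

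$$t\ge\varepsilon-K*(z\,t\,1_{0<t<\varepsilon}).$$

Integration against $\varepsilon^{-2}d\varepsilon$ over $[\varepsilon_0,1]$ gives $(\varepsilon_0^{-1}-1)\,t\ge\ln(1/\varepsilon_0)-K*z\ge1$. ∎

### C. A priori bounds

Let $B=L+\max r_j+1/\min r_j$. The sum in Eq. (12) equals $\ln[Y_{kk}(Y^{-1})_{kk}]\le C\ln B$. Since $K\ge\ln2$ on $[-1,1]$, a unit interval contains at most $C\ln B$ of the $\zeta_k$. Consequently $e^{-\operatorname{Tr}V(Z)}$ lies between $B^{-C}$ and $B^C$, as do $I_{\rm s}$ and $I_{\rm b}$.

At $V=0$ the pair potential is nonnegative. The correlation functions of the sites are then bounded by those of a Poisson process with intensity $\exp[-r^{-2}-(r/L)^\theta]$. Thus each moment of $B$ or of the number of sites is bounded by a power of $L$, and so is $\langle e^{\operatorname{Tr}Y/2}\rangle$. With Jensen's inequality, this proves the entropy bound used in Sec. II. The Poisson bound also shows that the event

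$$\operatorname{Tr}Y\le\ell^2,\qquad\max_j(r_j/L)^\theta\le\ell^2\tag{15}$$

fails with probability at most $e^{-c\ell^2}$.

To transfer this to $\mathbb P_q$, we use Wegner's argument [13]. Let $H'$ be $H$ without site $j$, and let $h$ be the hopping vector from $j$. Then

$$\sum_\alpha\delta(E_\alpha)|\psi_j|^2=\delta(\epsilon_j-h^\dagger H'^{-1}h).$$

At $V=0$ and fixed positions, the mean density of states is therefore at most the number of sites. The same bound holds at every energy. By the Cauchy–Schwarz inequality, the failure of (15) contributes at most $e^{-c\ell^2}$ to $M_q$.

We also have $M_q\ge L^{-C}$. Indeed, take a large constant $A$ and put $r_*=L(A\ell)^{1/\theta}$. With probability at least $1/2$ at $V=0$, there are at most $AL$ sites, all of them lie in $[1/A,r_*]$, and $\|H^{-1}\|\le A^2L$. Add a site in $[2r_*,2r_*+1]$. Its pair energy is bounded, and its confinement energy is $O(\ell)$. Since $\|h\|^2\le C/L$, the value of $\epsilon_j$ that produces a zero mode is bounded. These configurations give the lower bound.

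It follows that $\mathbb E_qB\le L^C$, and that the event

$$G_0=\Big\{\sum_{k\ge0}y_k\le\ell^2,\ \ \max_{k\ge0}w_k\le\ell^2\Big\}$$

has $\mathbb P_q$-probability $1-O(e^{-c\ell^2})$. On $G_0$, for large $L$, each unit interval contains at most $2\ell$ of the $\zeta_k$. Moreover, all $y_k$ and $w_k$ lie in $J=[e^{-\ell}\ell^{-2},\ell^2]$.

For every function $f\ge0$,

$$\mathbb E_q\Big[1_{G_0}e^{\sum_{k\ge1}f(\zeta_k,w_k)}\Big]\le\exp\int d\zeta\,z(\zeta)\int_J\frac{dw}{w}\,(e^{f}-1),\tag{16}$$

and the same holds with $y$ in place of $w$. To see this, expand $\prod_k[1+(e^f-1)1_J]$ and delete the selected particles in each term. Deletion does not increase $\mathcal E$. At fixed values of all the $\zeta_k$, the measures $dy_k/y_k$ and $dw_k/w_k$ coincide.

Put $\eta=e^{-\sqrt\ell}$ and $\Lambda=\ell^4$. Each of the following statements fails with probability $O(e^{-c\ell})$.

**(i)** Fix a bounded interval $D$ and numbers $\tau\ge0$, $\varepsilon>0$. At most $\ell(\tau\int_Dz+\varepsilon)$ particles have $\zeta_k\in D$ and $w_k\ge\eta e^{-\tau\ell}$. The same holds for $y_k$, and the bound is uniform over translates of $D$.

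This is the Chernoff bound from (16). On $G_0$ the count includes all particles in $D$ with $t_k\le\tau\ell$.

**(ii)** For each $\varepsilon>0$ there is a $d>0$ with the following property. For all $k\geq0$ with $|\zeta_k|\le2\Lambda$, the terms with $|\zeta_m-\zeta_k|<d$ contribute at most $\varepsilon\ell$ to the sum in (12).

To prove this, select particle $k$ as well, if $k\geq1$, and repeat the proof of (16) with $f(\zeta)=sK(\zeta-\zeta_k)1_{|\zeta-\zeta_k|<d}$. For small fixed $s>0$, Hölder's inequality gives $\int z(e^f-1)\to0$ as $d\to0$, uniformly in $\zeta_k$. The choice of $k$, including the term $m=0$, costs a factor $C\ell\int_{-2\Lambda}^{2\Lambda}ze^{sK}=O(\ell^5)$. Markov's inequality supplies the factor $e^{-s\varepsilon\ell}$.

By a diagonal choice, we may assume, with probability tending to one, that (i) and (ii) hold for growing finite sets of rational parameters. We require (i) for all integer translates up to $2\Lambda$.

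Take any sequence of such configurations and any integers $|i_L|\le\Lambda+1$. Along a subsequence, the measures $\ell^{-1}\sum_k\delta_{\zeta_k-i_L}$ converge vaguely to some $\rho$. The functions $z(\cdot+i_L)$ converge to some $\tilde z$, which is a translate of $z$ or the constant $b/\sqrt{2\pi}$.

By (i) with $\tau=1$, we have $\rho\le\tilde z$, so $t=1-K*\rho$ is continuous. By (ii) and the $\zeta^{-2}$ decay of $K$,

$$t_k/\ell-t(\zeta_k-i_L)\to0\tag{17}$$

uniformly for bounded $\zeta_k-i_L$. Applying (i) on short intervals now gives $\rho\le\tilde z\max(t,0)$. Lemma 3 yields $t\ge2c_0>0$, with $c_0$ independent of the sequence. Hence, with probability tending to one, $t_k\ge c_0\ell$ whenever $|\zeta_k|\le\Lambda$.

Finally, $\mathbb P_q(\xi<\eta)\to0$. Given the other particles, $\xi$ has density proportional to $\xi^{1-2\sigma}e^{-W}e^{-w_0}$ with respect to $d\xi/\xi$. One of the two exponentials is nondecreasing in $\xi$. The other varies by a bounded factor on $\xi\le\sqrt\eta$, provided $\sum_{k\ge1}y_k\le\ell^2$ (Lemma 1). The conditional probability is thus $O(\eta^{1/2-\sigma})$.

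We conclude that the event

$$G=G_0\cap\{\xi\ge\eta\}\cap\{t_k\ge c_0\ell\text{ whenever }|\zeta_k|\le\Lambda\}$$

has probability tending to one. It is preserved by deletions.

### D. Integral equation

Let $\mu_L=\ell^{-1}\sum_{k\ge1}\delta_{\zeta_k}$, and let $\rho$ be a subsequential limit in law. Couple the configurations so that the convergence is almost sure. By Sec. III C, $t=1-K*\rho\ge2c_0$ and $n\equiv\rho/t\le z$. We show that $n$ solves Eq. (7).

Let $\varphi$ be continuous, with compact support away from $0$. Let $F(\mu)$ be a bounded Lipschitz function of finitely many integrals of continuous compactly supported functions against $\mu$.

By (i) with $\tau=0$, all but $o(\ell)$ of the particles in the support of $\varphi$ have $y_k,w_k\le\eta$. Select one such particle in (14), and require the remaining configuration to lie in $G$. This is the standard insertion identity for Gibbs processes [14], and it gives

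$$\mathbb E_q\Big[F\!\int\!\varphi\,d\mu_L\Big]=\mathbb E_q\Big[1_GF\!\int\! d\zeta\,\varphi z\int_{y,w\le\eta}\frac{dy}{\ell\,y}\,e^{-\Delta\mathcal E}\Big]+o(1).\tag{18}$$

Here $\Delta\mathcal E\ge0$ is the cost of inserting $(\zeta,y)$. The inner integral is at most one. The mass of its domain with respect to $dy/(\ell y)$ tends to $t(\zeta)$, locally in $L^1$. We may discard those $\zeta$ within $\ell^{-2}$ of a particle, since they form a set of measure $O(1/\ell)$.

Call a particle $m\ge1$ free if $|\zeta_m|\le\Lambda$ and $y_m\le\eta$. The insertion multiplies each $w_m$, $m\ge1$, by $1+(\zeta-\zeta_m)^{-2}$. On $G$,

$$\Delta\mathcal E=U+o(1),\qquad U=\sum_{m\ \rm free}\frac{w_m}{(\zeta-\zeta_m)^2},$$

because the other contributions are small:

- Particles with $|\zeta_m|>\Lambda$ contribute $O(\ell^3/\Lambda)$.
- The remaining particles $m\geq1$ that are not free have $w_m\le e^{-c_0\ell}/\eta$. The same bound holds for the member of the pair $y_0,w_0$ that is not held fixed.
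- The new particle has $w\le\eta$, and $W$ changes by $o(1)$ by Lemma 1.

Now condition on $\xi$, on all the $\zeta_k$, on the set of free particles, and on the $y_k$ of the others. We restrict to data compatible with $G$ and drop $1_G$, at a cost $o(1)$.

There are $O(\ell^5)$ free particles. By Lemma 1, $W$ varies by $o(1)$ as their $y_m$ range over $(0,\eta]$. Up to a factor $1+o(1)$ in the joint density, their $w_m$ are thus independent, with laws proportional to $e^{-w}dw/w$ on $w\ge e^{-t_m}/\eta$. Let

$$E_1(x)=\int_x^\infty e^{-w}\frac{dw}{w}=-\ln x+\text{const}+O(x).$$

Up to $o(1)$, the conditional mean of $e^{-U}$ is

$$\prod_{m\ \rm free}\frac{E_1(e^{K(\zeta-\zeta_m)-t_m}/\eta)}{E_1(e^{-t_m}/\eta)}=\exp\Big[-\sum_{m\ \rm free}\frac{K(\zeta-\zeta_m)}{t_m}\Big]+o(1).$$

Here we used $K(\zeta-\zeta_m)=O(\ln\ell)$ and $t_m\ge c_0\ell$.

By Eq. (17), the measures $\sum_{\rm free}\delta_{\zeta_m}/t_m$ converge vaguely to $n$, with bounded mass on unit intervals. The last sum therefore tends to $K*n$, locally in $L^1$. Equation (18) becomes

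$$\mathbb E\Big[F(\rho)\int\varphi\,\big(\rho-z\,t\,e^{-K*n}\big)\Big]=0 .$$

Since $F$ and $\varphi$ are arbitrary, almost surely

$$n=ze^{-K*n},\qquad t+K*(nt)=1.\tag{19}$$

These equations determine $n$ and the bounded function $t$. If $n$ and $n'$ both solve the first, then $K*(n'-n)<0$ wherever $n'>n$. Lemma 2 gives $K*(n'-n)\le0$ everywhere, and symmetry gives $n=n'$. The same argument applied to $K*[n(t'-t)]$ gives $t=t'$.

Thus the limit is deterministic. We denote it by $\rho_\sigma=n_\sigma t_\sigma$. By Eq. (17), $t_0/\ell\to t_\sigma(0)$ in $\mathbb P_q$-probability.

### E. Exponents

Equation (13) gives $\partial_q\ln M_q=\mathbb E_q\ln(y_0/w_0)$. The logarithm equals $-(t_0+2\ln\xi)$ for $q<1/2$ and $t_0+2\ln\xi$ for $q>1/2$.

On $G$ we have $\ln\xi=o(\ell)$. The variable $\ell^{-1}\ln(y_0/w_0)$ is uniformly integrable, since it is $O(\ell^{-1}\ln B)$ and $\mathbb E_qB\le L^C$. Hence $\ell^{-1}\partial_q\ln M_q$ tends to $-t_q(0)$ for $q<1/2$ and to $t_{1-q}(0)$ for $q>1/2$. Convexity of $\ln M_q$ allows us to integrate these limits:

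$$\Delta_q^{\rm s}=\theta\int_0^{\min(q,1-q)}t_s(0)\,ds .\tag{20}$$

This holds for all $q$, including $q=1/2$.

To evaluate the integral, compare two choices of $(\sigma,V)$ and put $h=\ln(z'/z)$. Then $|h|\le AK$ for some $A$, and

$$\ln(n'/n)=h-K*(n'-n).\tag{21}$$

Wherever $n'>n$, we have $K*(n'-n)\le AK$. By Lemma 2 this holds everywhere, and likewise with $n$ and $n'$ exchanged. Thus $|\ln(n'/n)|\le2AK$, and $n'-n$ is integrable. In the special case $h=AK$, the same argument gives $n'\ge n$, so that

$$0\le\ln(n'/n)\le AK.\tag{22}$$

Multiply Eq. (21) by $\rho=nt$ and integrate, using $K*\rho=1-t$. The result is

$$\int(n'-n)-\int h\rho=\int t\,\big[n'-n-n\ln(n'/n)\big]\ge0 .$$

For $\sigma=0$ and $V=0$ the solution is the constant $\bar n=\gamma/2\pi$. The last inequality says that $\Pi(\sigma,V)=\int(n-\bar n)$ is convex, with subgradient $h\mapsto\int h\rho$.

On finite-dimensional families this subgradient is continuous. Indeed, $K*n$ and $t$ are bounded and equicontinuous when the parameters range over a compact set, and each limit point solves the uniquely solvable system (19). Hence $\Pi$ is $C^1$, with

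$$d\Pi=\int\rho\;d\ln z .\tag{23}$$

In particular, $\partial_\sigma\Pi=\int K\rho_\sigma=1-t_\sigma(0)$. Equation (20) becomes

$$\Delta_q^{\rm s}=\theta\,\big[\sigma-\Pi(\sigma,V)+\Pi(0,V)\big].\tag{24}$$

Integrating Eq. (21) with $h=\sigma K$, and using $\int K=2\pi$, turns this into Eq. (8). Theorem 1 is proved.

## IV. Boundary multifractality: Dependence on the parameters

### A. $b\gg1$

In this subsection and the next, $V=0$. Write $\nu=n_\sigma-\bar n$ and $\Phi=\ln(n_\sigma/\bar n)$. Then

$$\int\Phi=2\pi\bar\Delta_q,\qquad\int\nu=\sigma-\bar\Delta_q,\qquad\Phi=K*m,\quad m=\sigma\delta_0-\nu .$$

Equation (7) is the stationarity condition of the functional

$$S[\nu]=\int\Big[(\bar n+\nu)\ln\frac{\bar n+\nu}{\bar n}-\nu\Big]+\frac12\int\nu\,K*\nu-\sigma\int K\nu .$$

This functional is convex because $\hat K>0$, so $\nu$ minimizes it. Differentiate $S[\nu(\cdot/s)]$ at $s=1$, using $\zeta K'(\zeta)=-2/(1+\zeta^2)$. This gives

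$$\bar n\int\Phi-\int\nu+\sigma^2=\iint\frac{m(d\zeta)\,m(d\zeta')}{1+(\zeta-\zeta')^2},$$

or equivalently

$$(1+\gamma)\bar\Delta_q-q(1-q)=\int_0^\infty e^{-k}|\hat m(k)|^2dk .\tag{25}$$

The right side is positive unless $\sigma=0$.

By Eq. (22), $\Phi$ has constant sign. Hence $|\hat\Phi|\le2\pi|\bar\Delta_q|$, and $|\hat m(k)|\le|\bar\Delta_q|\,k/(1-e^{-k})$ for $k>0$. Since

$$\int_0^\infty \frac{k^2e^{-k}}{(1-e^{-k})^{2}}\,dk=\frac{\pi^2}{3},$$

Eq. (9) follows.

By Eq. (20), $\bar\Delta_q$ lies in $[0,1/2]$ for $0\le q\le1$ and is negative otherwise. In either case Eq. (9) gives $\bar\Delta_q=O(1/\gamma)$ at fixed $q$, and therefore

$$\Delta_q^{\rm s}=\theta\,\frac{q(1-q)}{1+\gamma}+O(\gamma^{-3}).$$

The parabola is thus a lower bound at all couplings and becomes exact only asymptotically.

### B. $b\ll1$

Write $n_\sigma=\bar n\,e^{\sigma K-u}$ with $u=K*\nu$. Equation (22) gives $|\nu|\le\bar n|e^{\sigma K}-1|$, so $\|u\|_1+\|u\|_\infty=O(\gamma)$. For $q>1/2$ it follows that

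$$q-1+\bar\Delta_q=-\int\nu=\bar n\int\big[1-(1+\zeta^{-2})^{1-q}\big]d\zeta+O(\gamma^2).$$

The integral equals $\pi T(q)$, which proves Eq. (10). For $q>1$, Eq. (22) gives $n_\sigma\ge\bar ne^{\sigma K}$, so the leading term is an upper bound at every coupling. This completes the proof of Theorem 2.

At $\theta=1$ the leading term is $\tau_q^{\rm s}\simeq\sqrt{\pi/2}\,b\,T(q)$. A complex Gaussian amplitude of variance $b^2$ has mean modulus $\sqrt\pi\,b/2$. Substituting this value for $b$ gives $\pi bT(q)/(2\sqrt2)$, the result of Ref. [4] for complex entries and $p=0$.

### C. Number of boundary parameters

By Eqs. (23) and (24), for $q<1/2$ the derivative of $\Delta^{\rm s}_q$ at $V=0$ in the direction $V_i$ is

$$\theta\int V_i\,(\rho_q-\rho_0)\,d\zeta .\tag{26}$$

In the expression $\rho_\sigma=z\,t_\sigma e^{-K*n_\sigma}$, the last two factors are continuous and strictly positive. Hence

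$$\rho_\sigma(\zeta)\sim c_\sigma|\zeta|^{-2\sigma}\quad(\zeta\to0),\qquad c_\sigma>0 .$$

The functions $\rho_0,\rho_{q_1},\dots,\rho_{q_k}$ have distinct leading powers at the origin and are therefore linearly independent. So are the $k$ differences $\rho_{q_i}-\rho_0$. We can then choose continuous compactly supported $V_1,\dots,V_k$ for which the matrix of derivatives (26) is invertible. The inverse function theorem proves Theorem 3.

## V. Conclusions

For the ensemble (4), (5) at the band center, the boundary exponents (6) are given by Eq. (8) at every coupling. At $V=0$, the two limiting forms found in Ref. [4] reappear as asymptotics and as one-sided bounds. The symmetry $q\to1-q$ holds exactly for every $V$.

The nonuniqueness of boundary criticality observed in Ref. [4] extends here far beyond one parameter. By Theorem 3, no smooth family with finitely many parameters contains all the boundary spectra at a given bulk coupling.

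The proof relies on the correlations between the hopping amplitudes. The infinite family comes from deformations of the disorder distribution that are tied to the band center. Whether reflection profiles alone produce the same freedom for independent Gaussian entries is not decided by these arguments.
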